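# Near-Optimal Exact Selective Inference for Hierarchical Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Bien and Witten gave an exact selective p-value for a difference in means between two estimated clusters. It conditions on the direction of the observed difference, and we show that this can remove all of its power. We construct a p-value with the same finite-sample guarantee, under the same assumptions, that never exceeds theirs by more than a factor $1/(1-\varepsilon)$, for a chosen $\varepsilon\in(0,1)$. It is computed by running their algorithm along $M$ directions. For every clustering algorithm, its $M=\infty$ version satisfies a finite-sample oracle inequality against all exact selective p-values. For single linkage applied to a Gaussian mixture with separation $\delta=o(\sqrt{\log n})$, our test is consistent once $\delta\sqrt{\log n}\to\infty$. No valid selective test is consistent when this product is bounded. Throughout the range where our test is consistent, the power of the original test tends to its level. For seven standard linkages, we also determine the optimal dependence of the selection penalty on the number of clusters.

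## 1 Introduction

Researchers often cluster a data set and then ask whether two of the resulting clusters have different means. A classical test is invalid here, because the same data chose the hypothesis. Gao, Bien and Witten (2024), henceforth GBW, gave an exact correction. They also reported large p-values for some visibly separated clusters, and noted that their conditioning might cost power. In this paper, we determine how large that cost can be and how to avoid it.

We work in their model,
$$\mathbf X\sim\mathcal{MN}_{n\times q}(\boldsymbol\mu,\mathbf I_n,\sigma^2\mathbf I_q),\tag{1}$$
with $\boldsymbol\mu$ unknown and $\sigma$ known. A clustering algorithm $\mathcal C$ is a measurable map from data sets to partitions of $\{1,\dots,n\}$. For disjoint nonempty groups $\mathcal G_1,\mathcal G_2$, let $\nu_i=\mathbb 1\{i\in\mathcal G_1\}/|\mathcal G_1|-\mathbb 1\{i\in\mathcal G_2\}/|\mathcal G_2|$. The difference in group means is $\theta=\boldsymbol\mu^T\nu$. We test $H_0:\theta=0$ on the selection event $B=\{\mathcal G_1,\mathcal G_2\in\mathcal C(\mathbf X)\}$, which we assume has positive probability. Write
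$$\Delta=\mathbf X^T\nu,\qquad \hat\phi=\|\Delta\|,\qquad u_1=\operatorname{dir}(\Delta)=\Delta/\hat\phi,\qquad \mathbf W=\mathbf X-\nu\Delta^T/\|\nu\|^2 .$$

The GBW p-value is the null tail probability of $\hat\phi$ given $B$, $\mathbf W$ and $u_1$. Without selection, conditioning on $u_1$ is harmless, since $u_1$ is uniform and independent of $\hat\phi$ under $H_0$. After selection, some directions can be exponentially less likely than others. Observing such a direction is evidence against $H_0$, and conditioning discards it. Our proposal reserves a fraction $\varepsilon$ of the type I error for these directions. This gives four results.

1. The new p-value is exact and is at most $1/(1-\varepsilon)$ times the GBW p-value (Theorem 1). The case $M=1$ recovers Theorem 1 of GBW.
2. For $M=\infty$, it loses no more against any exact competitor than the Wald test loses against a Neyman–Pearson oracle without selection, up to a factor that is bounded in probability (Theorem 2).
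3. After single linkage on a Gaussian mixture, it attains the optimal detection boundary $(\log n)^{-1/2}$. The GBW test has trivial power up to separations $o((\log n)^{1/2})$ (Theorem 3).
4. With $K$ clusters of comparable size, selection costs it $O(K^{1/q})$ cluster diameters. This order is optimal among exact tests, whereas the GBW test can lose order $K$ (Theorem 4 and Proposition 2).

The GBW framework has been extended to $k$-means (Chen and Witten, 2023), dependent observations (González-Delgado et al., 2023) and randomized merging (Wu et al., 2025). Under a stronger null hypothesis, it has been extended to unknown variance (Yun and Barber, 2023) and unknown covariance (Chen and Gao, 2026); the latter paper also removes extra conditioning by Markov chain sampling. Loftus and Taylor (2015) already warned that conditioning on a direction can lose power.

The closest work is that of Carrington and Fearnhead (2025) and Wan et al. (2025). The former show, for changepoints, that pooling an observed conditioning variable with simulated copies gives exact p-values for any number of copies. We borrow this device. They also prove optimality against alternatives that leave the law of the pooled variable unchanged, which excludes a fixed $\theta\ne0$ here. Wan et al. average over the direction in grouped panel models, and argue that this weakly increases attainable power. Thus, the idea of freeing the direction is not ours. To our knowledge, the p-value below and the four guarantees above are new.

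Section 2 develops the test, and Section 3 computes it for hierarchical clustering. Section 4 studies its power. Extensions and a discussion follow in Sections 5 and 6.

## 2 Selective inference with many directions

### 2.1 An exact test for a pair of clusters

We allow p-values to use auxiliary randomness that is independent of $\mathbf X$.

**Definition 1.** A p-value $p$ is *exact* if $\mathbb P_{\boldsymbol\mu}(p\le\alpha\mid B)=\alpha$ for all $\alpha\in[0,1]$ and all $\boldsymbol\mu$ with $\boldsymbol\mu^T\nu=0$. A test is *valid* at level $\alpha$ if its rejection probability given $B$ is at most $\alpha$ for all such $\boldsymbol\mu$.

Let $\omega=\sigma\|\nu\|$, let $F$ be the law of $\omega\cdot\chi_q$, and let $\bar F(r)=F([r,\infty))$. For $z\in\mathbb R^q$, the data set
$$\mathbf x'(z)=\mathbf W+\nu z^T/\|\nu\|^2$$
translates the two groups so that their empirical means differ by $z$. For a unit vector $u$, define
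$$\mathcal A=\{z:\mathcal G_1,\mathcal G_2\in\mathcal C(\mathbf x'(z))\},\qquad \mathcal S(u)=\{\phi\ge0:\phi u\in\mathcal A\},\qquad s(u)=F(\mathcal S(u)).$$
These objects depend on the data only through $\mathbf W$. The Wald and GBW p-values are
$$p_{\rm Wald}=\bar F(\hat\phi),\qquad p_{\rm GBW}=F\big(\mathcal S(u_1)\cap[\hat\phi,\infty)\big)\big/s(u_1).$$

Draw $u_2,\dots,u_M$ independently and uniformly from the unit sphere. Let $Q_M$ be the empirical distribution of $u_1,\dots,u_M$, and let $Q_\infty$ be the uniform distribution. For $\varepsilon\in(0,1)$, set
$$\bar s_M=\int s\,dQ_M,\qquad w(u)=(1-\varepsilon)s(u)+\varepsilon\bar s_M,\qquad T=\frac{F\big(\mathcal S(u_1)\cap[\hat\phi,\infty)\big)}{w(u_1)} .$$
Our p-value is
$$p_M=\frac1{\bar s_M}\int\min\{s(u),\,T\,w(u)\}\,dQ_M(u).\tag{2}$$
The denominators are almost surely positive on $B$.

**Theorem 1.** *Under (1), for every clustering algorithm, every $\varepsilon\in(0,1)$ and every $M\in\{1,2,\dots,\infty\}$, the p-value $p_M$ is exact. Moreover, almost surely on $B$, we have $p_1=p_{\rm GBW}$ and*
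$$p_M\le\min\left\{\frac{p_{\rm GBW}}{1-\varepsilon},\ \frac{p_{\rm Wald}}{\varepsilon\,\bar s_M}\right\}.\tag{3}$$

The proof is in Appendix A.1. By (3), our level-$\alpha$ test rejects whenever the GBW test rejects at level $(1-\varepsilon)\alpha$. Some such slack is unavoidable: if one uniform variable never exceeds another, then the two are almost surely equal.

### 2.2 Interpreting $w(u)$ and $p_M$

Under $H_0$, given $\mathbf W$ and $B$, the direction $u_1$ has density $s(u)/\bar s_\infty$. Rejecting when $T\le t$ amounts to running the GBW test at level $t\{1-\varepsilon+\varepsilon\bar s_M/s(u_1)\}$. Unlikely directions therefore receive a high level, at little cost in type I error. This is a form of p-value weighting (Genovese et al., 2006), and (2) calibrates it exactly.

For an illustration, cluster the points $(0,0)$, $(1,0)$ and $(2.1,0)$ hierarchically into two groups, and let $\sigma=0.2$. Then $\hat\phi=1.6$ and $\mathcal S(u_1)=(1.5,\infty)$, so $p_{\rm GBW}\approx0.076$. Every direction within $0.1$ radians of the vertical has $\mathcal S(u)\supset(0.918,\infty)$. With $\varepsilon=0.01$, the bound (3) gives $p_\infty<0.001$.

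In our notation, the pooled p-value of Carrington and Fearnhead (2025), applied to directions as in Wan et al. (2025), is
$$p_{\rm avg}=\bar s_M^{-1}\int F\big(\mathcal S(u)\cap[\hat\phi,\infty)\big)\,dQ_M(u).$$
It satisfies the second bound in (3), so the power guarantees below apply to it as well. The weighting in (2) is what secures the first bound.

### 2.3 Comparison with all exact p-values

If the groups were fixed in advance and $\theta\neq0$ were known, the most powerful test would have p-value
$$p_{\rm NP}=1-\Phi\big(\langle\Delta,\operatorname{dir}(\theta)\rangle/\omega\big).$$
The ratio $p_{\rm Wald}/p_{\rm NP}$ is the classical price of not knowing the direction of $\theta$. The next result shows that, after selection, $p_\infty$ pays essentially no more.

**Theorem 2.** *Let $\mathcal C$ be any clustering algorithm, let $p'$ be any exact p-value, and let $t>0$.*

*(a) For every $\boldsymbol\mu$ with $\theta\ne0$,*
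$$\mathbb P_{\boldsymbol\mu}\left(B,\ \frac{p_\infty}{p'}\ge t\,\frac{p_{\rm Wald}}{p_{\rm NP}}\right)\le\frac1{\varepsilon t}.$$

*(b) If $\mathbb E\mathbf W$ is fixed and $\theta$ is drawn from a spherically symmetric distribution, then $\mathbb P(B,\ p_\infty/p'\ge t)\le1/(\varepsilon t)$.*

The proof is in Appendix A.2. The competitor $p'$ may be tailored to the true $\boldsymbol\mu$ in (a), or to its distribution in (b).

Suppose that $\boldsymbol\mu$ is fixed and $\sigma\to0$. Gaussian tail estimates give $p_{\rm Wald}/p_{\rm NP}=O_{\mathbb P}(\sigma^{1-q})$. Hence, on $B$,
$$-\sigma^2\log p_\infty\ge-\sigma^2\log p'-o_{\mathbb P}(1).$$
That is, no exact p-value has a better exponential rate, in the sense of Bahadur (1967), at any alternative. Proposition 2 will show that $p_{\rm GBW}$ can attain an arbitrarily small fraction of this rate.

## 3 Computing $\mathcal S(u)$ for hierarchical clustering

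Agglomerative clustering starts from singletons and merges the least dissimilar pair until $K$ clusters remain, where $2\le K<n$. We break ties by a fixed ordering of pairs. We use squared Euclidean distance with single, complete, average, weighted, centroid, median or Ward linkage (Murtagh and Contreras, 2012), and write $d(\mathcal G,\mathcal G';\mathbf x)$ for the dissimilarity.

Suppose that $\mathcal G_1,\mathcal G_2\in\mathcal C(\mathbf x)$. Call $\mathcal G_1$, $\mathcal G_2$ and the set of remaining observations the three *blocks*. GBW prove the following for $z$ along the observed direction, and their argument extends to all $z$.

**Lemma 1.** *A vector $z$ belongs to $\mathcal A$ if and only if $\mathbf x'(z)$ and $\mathbf x$ have the same first $n-K$ merges.*

With $\beta_{ii'}=(\nu_i-\nu_{i'})/\|\nu\|^2$, the squared distance between rows $i$ and $i'$ of $\mathbf x'(\phi u)$ is
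$$\beta_{ii'}^2\phi^2+2\beta_{ii'}\langle u,W_i-W_{i'}\rangle\phi+\|W_i-W_{i'}\|^2.\tag{4}$$
Only the linear coefficient depends on $u$. We can therefore reuse the algorithm of GBW in each direction.

**Proposition 1.** *Given the dendrogram, $p_M$ can be computed in $O\big(n^2q+M(nq+n^2\log n)\big)$ operations for single, average, weighted and Ward linkage, counting an evaluation of $\bar F$ as one operation. Centroid and median linkage need at most $O(n^3)$ further operations, and complete linkage needs at most $O(Mn^3)$ further operations.*

Both results are proved in Appendix A.3.

## 4 Power for hierarchical clustering

### 4.1 Single linkage and a Gaussian mixture

Fix $q\ge2$ and distinct vectors $a_1,\dots,a_J\in\mathbb R^q$, with $J\ge2$. Suppose that $n_k$ rows of $\boldsymbol\mu$ equal $\sigma\delta_na_k$, where $\delta_n>0$, $\sum_kn_k=n$, and each $n_k/n$ has a positive limit. Assume that no $a_k$ equals $\lim_n\sum_jn_ja_j/n$. This covers every two-component mixture, as well as the three equidistant means in the simulations of GBW.

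**Theorem 3.** *Apply single linkage with $K=2$, and test the resulting pair of clusters. Let $n\to\infty$, with $\varepsilon$ fixed and $\delta_n=o(\sqrt{\log n})$. With probability tending to one, one cluster is a singleton and the selected null hypothesis is false. Furthermore, for every $\alpha\in(0,1)$:*

*(a) If $\delta_n\sqrt{\log n}\to\infty$, and $M\to\infty$ at any rate, then*
$$\mathbb P(p_{\rm GBW}\le\alpha)\to\alpha\qquad\text{and}\qquad\mathbb P(p_M\le\alpha)\to1 .$$

*(b) If $\delta_n\sqrt{\log n}$ is bounded, then every procedure that is valid at level $\alpha$ for each pair has $\limsup_n\mathbb P(\text{reject})<1$.*

The proof is in Appendix A.4. Part (a) includes every fixed separation, however large or small. Part (b) covers conservative tests as well as exact ones.

To see why the direction matters, note that the data form a slightly non-spherical cloud, from which single linkage separates an outlier. An observation satisfying $H_0$ would most likely become an outlier where the cloud's boundary is closest to its center. The actual outlier typically appears elsewhere.

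### 4.2 Distant clusters and the seven linkages

The next result needs no assumption on $\boldsymbol\mu$. Let $D>0$ be the largest diameter of a cluster in $\mathcal C(\mathbf x)$, and let $\kappa$ be the ratio of the largest cluster size to the smallest.

**Theorem 4.** *For any of the seven linkages, any $\mathbf x$ with $\mathcal G_1,\mathcal G_2\in\mathcal C(\mathbf x)$, and any $2\le M\le\infty$,*
$$p_M\le\frac4\varepsilon\,\bar F(\hat\phi-\varrho),\qquad\varrho=7\kappa^{3/2}(8K)^{1/q}D,\tag{5}$$
*with probability at least $1-e^{-(M-1)/8}$ over the auxiliary directions.*

The proof is in Appendix A.5. Up to a constant factor, selection costs at most a subtraction of $\varrho$ from the Wald statistic. We next compare this penalty with those of other tests.

**Proposition 2.** *Fix $q\ge2$, $m\ge1$, $n=m(K+1)$ and any of the seven linkages. In each case below, there are a fixed $\boldsymbol\mu$ and a fixed pair of groups with the following properties as $\sigma\to0$. The pair is selected and $\kappa=2$ with probability tending to one, $D\le1+o_{\mathbb P}(1)$, and $\hat\phi\to\lambda$ in probability.*

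*(a) For $K\ge3$ and $\gamma\in(0,1)$, we can take $\lambda=K+(K-1)\gamma$ and have, provided $M\to\infty$,*
$$\frac{\log p_{\rm GBW}}{\log p_{\rm Wald}}\le\frac{4\gamma}K+o_{\mathbb P}(1),\qquad\frac{\log p_M}{\log p_{\rm Wald}}\ge1-\frac4{K^2}-o_{\mathbb P}(1).$$

*(b) For $K\ge5$, we can take $\lambda=1+(K-3)^{1/q}$ and have $\log p'/\log p_{\rm Wald}\le4/\lambda+o_{\mathbb P}(1)$ for every exact p-value $p'$.*

The proof is in Appendix A.6. Letting $\gamma\to0$ in (a) shows that a bound of the form (5) for $p_{\rm GBW}$ requires a penalty of at least $KD$. In (b), such a bound for any exact p-value requires $\varrho\ge\lambda-2\sqrt\lambda$. Hence the order $K^{1/q}$ in (5) cannot be improved.

## 5 Extensions

### 5.1 Known non-spherical covariance

Suppose that the rows have a known positive definite covariance $\boldsymbol\Sigma$. Then $\mathbf X\boldsymbol\Sigma^{-1/2}$ follows (1), with the same null hypothesis. Theorems 1 and 2 apply to it, with the clustering algorithm $\mathbf y\mapsto\mathcal C(\mathbf y\boldsymbol\Sigma^{1/2})$.

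### 5.2 Unknown variance

The proof of Theorem 1 uses only one structural fact. Under the null, the data are a function of independent statistics $(\mathbf W,u_1,\hat\phi)$, where $u_1$ is uniform and $\hat\phi$ has a known continuous law.

Yun and Barber (2023) give such a decomposition for unknown $\sigma$, under the stronger null that all means in $\mathcal G_1\cup\mathcal G_2$ are equal. There, $\hat\phi$ is an $F$ statistic, and $\mathbf W$ collects their remaining conditioning statistics. Formula (2) then gives an exact p-value for their null that is at most $1/(1-\varepsilon)$ times theirs.

## 6 Discussion

We have shown that the information in the direction of the mean difference can be recovered without giving up exactness, and at an arbitrarily small cost on any data set. The gain can be as large as the difference between trivial power and consistency.

Our results have limits. Theorem 2 concerns exact competitors, and conservative tests may do better at some alternatives. It also concerns $M=\infty$. For finite $M$, the same proof applies with $p_\infty$ replaced by $(\bar s_M/\bar s_\infty)p_M$, and we have no general bound on the $M$ needed to bring this ratio close to one. Finally, our comparisons are theoretical, and a numerical study of the choice of $M$ and $\varepsilon$ remains to be done.

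## A Proofs

### A.1 Proof of Theorem 1

Under $H_0$, the variables $\mathbf W,\hat\phi,u_1,u_2,\dots$ are independent, $\hat\phi\sim F$, and the directions are uniform. Also, $B=\{\hat\phi\in\mathcal S(u_1)\}$. When $\bar s_M>0$, define
$$H(t)=\bar s_M^{-1}\int\min\{s,tw\}\,dQ_M,$$
so that $p_M=H(T)$. The function $H$ is continuous and nondecreasing, with $H(0)=0$ and $H(1/(1-\varepsilon))=1$. For $\alpha<1$, let $t_\alpha=\max\{t:H(t)\le\alpha\}$. Then $H(t_\alpha)=\alpha$, and $p_M\le\alpha$ if and only if $T\le t_\alpha$. Set $t_\alpha=0$ when $\bar s_M=0$.

Since $F$ has no atoms, the probability integral transform gives
$$\mathbb P(B,\ p_M\le\alpha\mid\mathbf W,u_1,u_2,\dots)=\min\{s(u_1),t_\alpha w(u_1)\}.$$
The functions $s,w$ and the number $t_\alpha$ are determined by $(\mathbf W,Q_M)$. Given this pair, $u_1$ has law $Q_M$: this follows from exchangeability when $M$ is finite, and from uniformity when $M=\infty$. Thus
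$$\mathbb P(B,\ p_M\le\alpha\mid\mathbf W,Q_M)=\bar s_MH(t_\alpha)=\alpha\,\bar s_M=\alpha\,\mathbb P(B\mid\mathbf W,Q_M).$$
Taking expectations proves exactness.

Since $\int w\,dQ_M=\bar s_M$, we have $p_M\le T$. The numerator of $T$ equals $s(u_1)p_{\rm GBW}$ and is at most $p_{\rm Wald}$. Its denominator is at least $(1-\varepsilon)s(u_1)$ and at least $\varepsilon\bar s_M$. This proves (3). If $M=1$, then $w(u_1)=s(u_1)=\bar s_1$, so $p_1=p_{\rm GBW}$. ∎

### A.2 Proof of Theorem 2

We begin with the classical completeness argument, as used by Fithian et al. (2014). The law of $\Delta$ is the same under every null $\boldsymbol\mu$. Hence
$$f_\alpha(\mathbf W)=\mathbb P_{\boldsymbol\mu}(B,\ p'\le\alpha\mid\mathbf W)-\alpha\bar s_\infty$$
is the same bounded function under every null. By exactness, it has mean zero under every null.

Now $\mathbf W$ is a spherical Gaussian on a linear subspace, and its mean ranges over that whole subspace. This family is complete, so $f_\alpha=0$ almost everywhere. By monotonicity, one null set serves for all $\alpha$. Let $\mathbb P_0$ be the null law with mean $\mathbb E\mathbf W$. Since $\mathbb P_0(B\mid\mathbf W)=\bar s_\infty$, we obtain
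$$\mathbb P_0(B,\ \bar s_\infty p'\le a)\le a\qquad\text{for all }a\ge0.\tag{A.1}$$

Let $V=p_{\rm NP}$ in (a), and $V=p_{\rm Wald}$ in (b). In both cases, $V$ is uniform under $\mathbb P_0$, and the likelihood ratio $d\mathbb P/d\mathbb P_0$ is a nonincreasing function $\psi(V)$. Indeed, in (a) this ratio is $\exp\{(\langle\theta,\Delta\rangle-\|\theta\|^2/2)/\omega^2\}$. In (b), it is the average over $\theta$ of $\cosh(\theta_1\hat\phi/\omega^2)e^{-\|\theta\|^2/(2\omega^2)}$.

For $\gamma>0$, let $E=B\cap\{\bar s_\infty p'\le\gamma V\}$. By (A.1), $\mathbb P_0(E,\ V\le a)\le\gamma\,\mathbb P_0(V\le a)$ for all $a\in[0,1]$. The superlevel sets of $\psi$ are initial intervals, so
$$\mathbb P(E)=\int_0^\infty\mathbb P_0(E,\ \psi(V)>y)\,dy\le\gamma\int_0^\infty\mathbb P_0(\psi(V)>y)\,dy=\gamma.\tag{A.2}$$
By (3), the inequality $p_\infty/p'\ge t\,p_{\rm Wald}/V$ implies $\bar s_\infty p'\le V/(\varepsilon t)$. Taking $\gamma=1/(\varepsilon t)$ proves both parts. ∎

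### A.3 Proofs of Lemma 1 and Proposition 1

Passing from $\mathbf x$ to $\mathbf x'(z)$ translates each block, so dissimilarities within a block are unchanged. Each of the first $n-K$ merges of $\mathbf x$ lies within a block. At the first of these steps where the two runs differ, the run on $\mathbf x'(z)$ must therefore merge across blocks. It then cannot return both $\mathcal G_1$ and $\mathcal G_2$. The converse is immediate, which proves Lemma 1.

The computation follows Sections 3.2–3.4 of GBW. Up to finitely many ties, $\phi\in\mathcal S(u)$ if and only if
$$d(\mathcal G,\mathcal G';\mathbf x'(\phi u))>h_{\mathcal G,\mathcal G'}$$
for all clusters $\mathcal G,\mathcal G'$ in different blocks that coexist during the first $n-K$ steps. Here $h_{\mathcal G,\mathcal G'}$ is the largest merge height over those steps at which they coexist. There are $O(n^2)$ such pairs. Their thresholds are computed once, in $O(n^2)$ operations when merge heights are monotone, and in $O(n^3)$ for centroid and median linkage.

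After $O(n^2q)$ preprocessing, the quadratics (4) cost $O(nq+n^2)$ per direction. There are three cases.

- For average, weighted, Ward, centroid and median linkage, the linear Lance–Williams recursion gives each cluster-level quadratic in $O(1)$ operations.
- For single linkage, it suffices to compare (4) with the last merge height, for all $i,i'$ in different blocks.
- For complete linkage, each constraint fails on an intersection of $|\mathcal G||\mathcal G'|$ intervals, and $\sum|\mathcal G||\mathcal G'|\le n^3$.

In every case, the complement of $\mathcal S(u)$ is a union of $O(n^2)$ intervals. Sorting their endpoints gives $s(u)$. ∎

### A.4 Proof of Theorem 3

Take $\sigma=1$, and write $\delta=\delta_n$ and $E_j=X_j-\mu_j$. By translation invariance, we may subtract $\sum_jn_ja_j/n$ from each $a_k$. Then $\sum_i\mu_i=0$, and the norms $\|a_k\|$ are bounded away from $0$ and $\infty$. Throughout, $n$ is large, and the constants $c,C>0$ depend only on $q$ and the mixture.

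Define $R$ by $n\,\mathbb P(\chi_q>R)=1$. Then $R\sim\sqrt{2\log n}$ and $\delta=o(R)$. Put
$$\xi_j=R(R-\|E_j\|),\qquad\operatorname{dep}(y)=R\big(R-\min_k\|y-\delta a_k\|\big),\qquad g(u)=\max_k\langle a_k,u\rangle.$$
Note that $\operatorname{dep}(X_j)\ge\xi_j$ and $g\ge0$. Since $\mathbb P(\chi_q>r)\asymp r^{q-2}e^{-r^2/2}$ for $r\ge1$,
$$n\,\mathbb P(\xi_j\le\xi)\asymp e^\xi\qquad\text{for }|\xi|\le R.\tag{A.3}$$

We first prove two lemmas about the edge of the sample. For a single Gaussian, the relevant length scale was identified by Penrose (1998).

**Lemma A.1.** *There is a sequence $b\sim(2q-2)\log R$ with the following properties. Call $X_j$ interior if $\operatorname{dep}(X_j)\ge2b/3$, and let $\ell(y)$ be $R$ times the distance from $y$ to the nearest interior observation. Let $y$ be nonrandom and $|t|\le b/30$.*

*(i) If $\operatorname{dep}(y)\le\xi$ and $|\xi|\le b$, then the probability that some observation lies within $(b+t)/R$ of $y$ is at most $Ce^{\xi+t}$.*

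*(ii) If $-b/30\le\operatorname{dep}(y)<2b/3$, then $\mathbb P(\ell(y)>b+t)\le\exp(-ce^{\operatorname{dep}(y)+t})$.*

*(iii) With probability tending to one, the interior observations are connected by edges of length at most $2b/(3R)$, and $\ell\le2b/3$ throughout $\{\operatorname{dep}\ge2b/3\}$.*

*Parts (i) and (ii) also hold after deleting any one observation.*

*Proof.* Let $e_1$ be the first coordinate vector, and define
$$\Lambda(\xi,r)=n\,\mathbb P\big(\|E_1-(R-\xi/R)e_1\|\le r/R\big).$$
This is nondecreasing in $\xi\le R^2$, because the Gaussian measure of a ball increases as its center approaches the origin. Define $b$ by $\Lambda(0,b)=1$.

For $|\xi|\le R$, the Gaussian density at radius $R-\xi/R$ is of order $R^{2-q}e^\xi/n$. Hence, for $1\le r\le R$,
$$cR^{2-2q}e^r\le\Lambda(0,r)\le Cr^qR^{2-2q}e^r,$$
where the lower bound uses the innermost sub-ball of radius $1/R$. Thus $b\sim(2q-2)\log R$.

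For $|\xi|\le5b$, translating the ball that defines $\Lambda(0,b)$ by $-(\xi/R)e_1$ multiplies the density uniformly by $e^{\xi+o(1)}$. So $\Lambda(\xi,b)\asymp e^\xi$.

Next, two of these balls with the same value of $\xi+r$ are homothetic about their common point nearest the origin. The smaller ball lies inside the larger, and contracting the larger onto the smaller increases no norm. Their measures therefore differ by at most the $q$th power of the ratio of their radii. It follows that
$$\Lambda(\xi,r)\asymp e^{\xi+r-b}\qquad\text{for }|\xi|\le3b,\quad b/8\le r\le2b.\tag{A.4}$$

Part (i) follows from (A.4), monotonicity and a union bound.

For (ii), let $\delta a_k$ be the center nearest to $y$. Move a distance $(7b/8+t)/R$ from $y$ toward it, and take the ball of radius $b/(8R)$ there. Every point of this ball is within $(b+t)/R$ of $y$ and has depth at least $\operatorname{dep}(y)+3b/4+t\ge2b/3$. By (A.4), the expected number of observations in it is at least $ce^{\operatorname{dep}(y)+t}$, even after one deletion. Independence gives (ii).

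For (iii), the set $\mathcal O=\{\operatorname{dep}\ge b\}$ is a union of balls containing the origin, so it is connected. Take a $1/R$-net of $\mathcal O$ with $O(R^{2q})$ points. The ball of radius $b/(4R)$ about a net point is empty with probability at most $\exp(-ce^{b/4})\le\exp(-R^{1/3})$. So, with probability tending to one, the closed balls of radius $b/(3R)$ about the interior observations cover $\mathcal O$. Every point of depth at least $2b/3$ is within $b/(3R)$ of $\mathcal O$. Both claims follow. ∎

Let $L$ be a positive integer. We say that an event holds *typically* if its probability tends to one when first $n\to\infty$ and then $L\to\infty$. The constants $c,C$ do not depend on $L$.

Let $\mathcal G_1$ be the smaller estimated cluster, let $\bar y$ be the empirical mean of $\mathcal G_2$, and let $h$ be the Euclidean distance at which the $(n-2)$th merge occurs.

**Lemma A.2.** *Typically, $\mathcal G_1=\{i\}$ for some $i$, and*
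$$-L\le\xi_i\le\operatorname{dep}(X_i)<4L,\qquad b-3L<Rh\le b+2L,\qquad\|\bar y\|\le\frac1R,\qquad\inf\mathcal S(u_1)\ge\hat\phi-\frac{7L}R.$$

*Proof.* By (A.3), typically every $\xi_j\ge-L$. Call $X_j$ *peripheral* if $\operatorname{dep}(X_j)<4L$. The expected number of peripheral observations is at most $Ce^{4L}$.

*Step 1: typically $\ell(X_j)\le b+2L$ for all $j$, and $\ell(X_j)\le b-3L$ for all non-peripheral $j$.* Only non-interior observations need checking. Condition on $X_j$, apply Lemma A.1(ii) to the others, and group the observations by $m=\lfloor\xi_j\rfloor$. The expected number of failures with $\xi_j\ge-L$ is at most
$$C\sum_{m\ge-L}e^m\Big\{\exp(-ce^{m+2L})+\exp(-ce^{\max(m,4L)-3L})\Big\},$$
which tends to zero as $L\to\infty$.

*Step 2: typically the peripheral observations are more than $1$ apart.* Given $X_{j'}$ and given $\|E_j\|\ge R-1$, the event $\|X_j-X_{j'}\|\le1$ confines the uniform vector $\operatorname{dir}(E_j)$ to a set of diameter $O(1/R)$. The expected number of offending pairs is therefore at most $Ce^{8L}/R$.

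*Step 3: typically at least two observations have no neighbor within $(b-3L)/R$.* Let $a_k$ be a vertex of the convex hull of $a_1,\dots,a_J$. There is a spherical cap $\Omega$, not depending on $n$, on which $g(u)=\langle a_k,u\rangle$.

Consider the observations in component $k$ with $\operatorname{dir}(E_j)\in\Omega$ and $\xi_j\le L$. Their number is binomial, with mean of order $e^L$. Projecting onto $\operatorname{dir}(E_j)$ shows that $\|X_j-\delta a_{k'}\|\ge\|E_j\|$ for every $k'$, so $\operatorname{dep}(X_j)\le L$. By Lemma A.1(i), the expected number of them with a neighbor within $(b-3L)/R$ is at most $Ce^{-L}$.

*Step 4: the clusters.* Join all observations within distance $r/R$ of each other, where $b-3L\le r\le b+2L$. By Step 1 and Lemma A.1(iii), one component contains all non-peripheral observations. By Step 2, every other component is a peripheral singleton. There are at least three components at $r=b-3L$, and only one at $r=b+2L$. Pairwise distances are almost surely distinct, so the claims about $i$ and $h$ follow. Also, $\|\bar y\|\le(\|\sum_jE_j\|+\|X_i\|)/(n-1)\le1/R$ typically.

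For these clusters, $\mathbf x'(z)$ places observation $i$ at $\bar y+z$, up to a common translation. Hence
$$z\in\mathcal A\ \text{ if }\ \min_{j\ne i}\|\bar y+z-X_j\|>h,\qquad z\notin\mathcal A\ \text{ if }\ \min_{j\ne i}\|\bar y+z-X_j\|<h.\tag{A.5}$$

*Step 5: the inward ray is blocked.* For a peripheral $X_j$ with $\xi_j\ge-L$, let $y_m$ be the point at distance $m/R$ from $X_j$ on the segment $[X_j,0]$. Since $\|\mu_j\|=o(R)$, convexity of $\|\cdot-\mu_j\|$ gives $\operatorname{dep}(y_m)\ge-L+0.9m$.

We claim that typically $\ell(y_m)\le b-3L-2$ for all such $j$ and all integers $m\ge6L$. Points of depth at least $2b/3$ are covered by Lemma A.1(iii). For the remaining points, condition on $X_j$ and use Lemma A.1(ii). The expected number of failures is at most
$$Ce^{4L}\sum_{m\ge6L}\exp(-ce^{0.9m-4L}),$$
which tends to zero as $L\to\infty$.

If $0\le\phi\le\hat\phi-7L/R$, then $\bar y+\phi u_1$ is within $2/R$ of one of these points $y_m$ for $j=i$. It is therefore within $(b-3L)/R<h$ of an interior observation. By (A.5), $\phi\notin\mathcal S(u_1)$. ∎

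Let $B_i$ be the event that $\mathcal G_1=\{i\}$. These events are disjoint, and $\sum_i\mathbb P(B_i)\to1$ by Lemma A.2. On $B_i$, we have $\omega^2=n/(n-1)$ and $\theta=\omega^2\mu_i\ne0$. This proves the first assertion of Theorem 3.

**Part (a): consistency of $p_M$.** For $q\ge2$, a coordinate of a uniform unit vector has density at most $C(1-t^2)^{-1/2}$. Hence $Q_\infty(g\in I)\le C|I|^{1/2}$ for every interval $I$. Put $\eta=e^{-5L}$, choose $g_n\ge0$ with $Q_\infty(g\le g_n)=\eta$, and let
$$r_n=R+\delta g_n+3L/R.$$

We first bound $\hat\phi$ from below. We have $Q_\infty(g\le g_n+\eta^2)\le C\eta$. Since $\xi_j$ and $\operatorname{dir}(E_j)$ are independent, (A.3) shows that typically no observation with $\xi_j<4L$ has its noise direction in this set. In particular, $g(\operatorname{dir}(E_i))>g_n+\eta^2$.

Let $v=\operatorname{dir}(X_i)$, so that $\|v-\operatorname{dir}(E_i)\|\le C\delta/R$. If $k$ attains the maximum defining $g(v)$, then
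$$R-4L/R<\|X_i-\delta a_k\|\le\|X_i\|-\delta g(v)+C\delta^2/R.$$
The function $g$ is Lipschitz, $\delta R\to\infty$ and $\delta/R\to0$. Therefore, typically,
$$\hat\phi\ge R+\delta(g_n+\eta^2)-\frac{4L+1+C\delta^2}R\ge r_n+\frac{\delta\eta^2}2.\tag{A.6}$$

We next bound $\bar s_M$ from below. Let $r(u)=R+\delta g(u)+3L/R$. Projecting onto $u$ shows that $\operatorname{dep}(r(u)u)\le-3L$. Call $u$ *free* if no observation lies within $(b+2L+2)/R$ of $r(u)u$. By Lemma A.1(i), a fixed $u$ fails to be free with probability at most $Ce^{-L}$.

The auxiliary directions are independent of the data. The fraction of them with $g\le g_n$ tends to $\eta$, and the expected fraction that have $g\le g_n$ but are not free is at most $C\eta e^{-L}$. By Markov's inequality, typically
$$Q_M(u\text{ is free and }g(u)\le g_n)\ge\eta/2.$$
For a free $u$, (A.5) and Lemma A.2 give $[r(u),r(u)+1/R]\subset\mathcal S(u)$. The log density of $F$ has derivative at most $-R/2$ on $[R,\infty)$, so $\bar F(r+t)\le e^{-Rt/2}\bar F(r)$ for $r\ge R$ and $t\ge0$. Thus $s(u)\ge\bar F(r(u))/3$ for free $u$, and $\bar s_M\ge\eta\bar F(r_n)/6$. By (3) and (A.6), typically
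$$p_M\le\frac6{\varepsilon\eta}\exp(-R\delta\eta^2/4).$$
The right side tends to zero for each fixed $L$. Hence $p_M\to0$ in probability.

**Part (a): trivial power of $p_{\rm GBW}$.** Given $B_i$, $\mathbf W$ and $u_1$, the statistic $\hat\phi$ has the law $P_\tau$ proportional to $e^{\tau\phi}F(d\phi)$ on $\mathcal S(u_1)$. Here $\tau=\langle\theta,u_1\rangle/\omega^2=\langle\mu_i,u_1\rangle\le C\delta$. Under $P_0$, the p-value $p_{\rm GBW}$ is uniform.

Let $I=\inf\mathcal S(u_1)+[0,7L/R]$. If $\tau\ge0$, then $P_0(I^c)\le P_\tau(I^c)$ by the monotone likelihood ratio property. Comparing the two laws conditioned on $I$ gives
$$d_{\rm TV}(P_\tau,P_0)\le2P_\tau(I^c)+7L\tau/R.$$
Integrating, and summing over $i$, yields
$$\sum_i\big|\mathbb P(B_i,\ p_{\rm GBW}\le\alpha)-\alpha\mathbb P(B_i)\big|\le2\sum_i\mathbb P(B_i,\ \tau<0\text{ or }\hat\phi\notin I)+CL\delta/R.$$
Typically $\hat\phi\in I$, by Lemma A.2. Typically also $\tau>0$, by (A.6) and the bound
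$$\hat\phi=\langle X_i-\bar y,u_1\rangle\le\tau+R+(L+1)/R.$$
Letting $n\to\infty$ and then $L\to\infty$ gives $\mathbb P(p_{\rm GBW}\le\alpha)\to\alpha$.

**Part (b).** Let $\mathbb P^{(i)}$ be the law obtained by replacing $\mu_i$ with the average of the other means. It satisfies the null hypothesis tested on $B_i$, and it moves $\mu_i$ by at most $C\delta=O(1/R)$. On the event $\{\|X_i-\mu_i\|\le2R\}$, the log likelihood ratio between $\mathbb P^{(i)}$ and $\mathbb P$ is therefore bounded in absolute value by a constant $A$. The complement of this event has probability $o(1/n)$ under both laws, uniformly in $i$. For a valid test,
$$\mathbb P(B_i,\text{accept})\ge e^{-A}(1-\alpha)\mathbb P^{(i)}(B_i)-o(1/n)\ge e^{-2A}(1-\alpha)\mathbb P(B_i)-o(1/n).$$
Summing over $i$ gives $\liminf_n\mathbb P(\text{accept})\ge e^{-2A}(1-\alpha)>0$. ∎

### A.5 Proof of Theorem 4

For the six linkages other than Ward's, $d(\mathcal G,\mathcal G')$ lies between the smallest and largest squared distances between points of the two convex hulls. For Ward linkage with $|\mathcal G|\le|\mathcal G'|$, it is the squared distance between centroids, multiplied by a factor in $[|\mathcal G|,2|\mathcal G|]$.

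Call the members of $\mathcal C(\mathbf x)$ the *final* clusters. Suppose that, in $\mathbf x'(z)$, the centroids of final clusters in different blocks are more than $(2+\sqrt{2\kappa})D$ apart. Their convex hulls are then more than $\sqrt{2\kappa}D$ apart. We show, by induction over the first $n-K$ steps, that no pair $\mathcal G,\mathcal G'$ in different blocks is merged, so that $z\in\mathcal A$.

For the six linkages, such a pair has dissimilarity above $D^2$, while the original merge has height at most $D^2$. For Ward linkage with $|\mathcal G|\le|\mathcal G'|$, its dissimilarity exceeds $2\kappa|\mathcal G|D^2$, and there are two cases.

- If $\mathcal G$ is not final, then another current cluster lies in the same final cluster, at dissimilarity at most $2|\mathcal G|D^2$ from $\mathcal G$.
- If $\mathcal G$ is final, then $\kappa|\mathcal G|$ is at least the largest cluster size $n_{\max}$. The original merge has height at most $n_{\max}D^2$.

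In neither case is the pair merged.

There are $2K-3$ pairs of final clusters in different blocks. For each pair, the difference of centroids is a constant vector plus $\beta z$, where $|\beta|\ge1/(1+\kappa)$. Thus $\mathcal A^c$ is covered by $2K-3$ balls of radius $(1+\kappa)(2+\sqrt{2\kappa})D\le7\kappa^{3/2}D$.

Define $U(u)=\int_{[0,\infty)\setminus\mathcal S(u)}q\phi^{q-1}\,d\phi$. In polar coordinates, the covering gives $\int U\,dQ_\infty\le\varrho^q/4$. So $U(u)\le\varrho^q$ with probability at least $3/4$ for a uniform $u$.

The density of $F$ with respect to $q\phi^{q-1}d\phi$ is decreasing. Among sets of measure at most $\varrho^q$ under the latter, $[0,\varrho]$ therefore has the largest $F$-probability. Hence $U(u)\le\varrho^q$ implies $s(u)\ge\bar F(\varrho)$.

By Hoeffding's inequality, at least half of $u_2,\dots,u_M$ have this property, with probability at least $1-e^{-(M-1)/8}$. In that case $\bar s_M\ge\bar F(\varrho)/4$. For $M=\infty$, this bound holds deterministically.

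Finally, $\log\bar F$ is concave and vanishes at zero. Thus $\bar F(\hat\phi)\le\bar F(\varrho)\bar F(\hat\phi-\varrho)$ when $\hat\phi\ge\varrho$, and (3) gives (5). When $\hat\phi<\varrho$, the bound (5) is trivial. ∎

### A.6 Proof of Proposition 2

In both examples, we place $m$ means at each of $K+1$ sites. There is a unique closest pair of sites, at distance $d_*\le1$. The groups $\mathcal G_1,\mathcal G_2$ occupy two other sites, $\pm\lambda e_1/2$. With probability tending to one, the algorithm first assembles the sites and then merges the closest pair. So $\kappa=2$, $D\to d_*$ and $\Delta\to\lambda e_1$.

In $\mathbf x'(z)$, the two tested sites move to $\pm z/2$. The dissimilarity between two sites is their squared distance, multiplied by $m$ for Ward linkage, up to an error that is $o_{\mathbb P}(1)$ uniformly over bounded $z$. By Lemma 1, the following hold with probability tending to one for a compact set $Z$:

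- $Z\cap\mathcal A=\emptyset$ if, for each $z\in Z$, some moved site is closer than $d_*$ to another site.
- $Z\subset\mathcal A$ if, for each $z\in Z$, each moved site is farther than $d_*$ from every other site.

We also use the fact that $-2\omega^2\log\bar F(r)\to r^2$, locally uniformly in $r>0$.

**Part (a).** Put the sites along the first axis. Give consecutive sites a gap of $1+\gamma$, except for a gap of $d_*=1$ between the second and third. The tested sites are the two ends.

Fix $\gamma'\in(\gamma,1)$. For $0\le\phi\le\lambda-2\gamma'$, the point $\phi e_1/2$ is within $\max\{(1+\gamma)/2,\ 1+\gamma-\gamma'\}<1$ of an untested site. Hence $\inf\mathcal S(u_1)\ge\lambda-2\gamma-o_{\mathbb P}(1)$. Also, $[\hat\phi,\hat\phi+1]\subset\mathcal S(u_1)$ with probability tending to one. Therefore
$$-2\omega^2\log p_{\rm GBW}\le\lambda^2-(\lambda-2\gamma)^2+o_{\mathbb P}(1)\le4\gamma\lambda+o_{\mathbb P}(1).$$

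Now fix $r>2$. For $u$ in a small cap about the second coordinate vector and $\phi\in[r,r+1]$, the moved sites are more than $1$ from the first axis and from each other. The $Q_M$-measure of this cap has a positive limit, so $-2\omega^2\log\bar s_M\le r^2+o_{\mathbb P}(1)$. Using (3) and letting $r\downarrow2$ gives
$$-2\omega^2\log p_M\ge\lambda^2-4-o_{\mathbb P}(1).$$
Both claims follow, since $-2\omega^2\log p_{\rm Wald}\to\lambda^2$ and $\lambda\ge K$.

**Part (b).** Let $r=\lambda/2-1>0$. Choose a maximal set of sites with pairwise distances at least $1$ in the closed ball of radius $r$ about the origin. A volume comparison shows that it has at most $(2r+1)^q=K-3$ points. By maximality and compactness, there is a $d_0<1$ such that every point of the ball is within $d_0$ of one of these sites.

Add the tested sites $\pm(r+1)e_1$. At least two sites remain to be placed. Put them far away, with one pair at a distance $d_*\in(d_0,1)$ and all other distances at least $1$.

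If $\|z\|\le2r$, then $z/2$ is within $d_0<d_*$ of an untested site. Thus $\bar s_\infty\le\bar F(\lambda-2)$ with probability tending to one. By (A.2), the ratio $p_{\rm NP}/(\bar s_\infty p')$ is bounded in probability. Since $-2\omega^2\log p_{\rm NP}\to\lambda^2$,
$$-2\omega^2\log p'\le\lambda^2-(\lambda-2)^2+o_{\mathbb P}(1)\le4\lambda+o_{\mathbb P}(1).$$
Dividing by $-2\omega^2\log p_{\rm Wald}\to\lambda^2$ completes the proof. ∎
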